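# How Short Can a Prepivoted Interval Be? The Local Linear Bootstrap with Repeated Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The prepivoted local linear bootstrap smooths the data twice and gives confidence intervals about 17% shorter than robust bias correction (RBC) with the same kernel and bandwidth $h$. We ask what $k$ passes of the same smoother can achieve, and construct the shortest valid interval that combines them linearly. We then let the sample size, and afterwards $k$, tend to infinity. At interior points, for the standard compactly supported kernels, the optimal length decreases like $k^{-1/2}$. The interval becomes equivalent to the uniform-kernel RBC interval at bandwidth $k\ell h$, where $\ell$ is an explicit kernel constant. At boundary points, including a regression-discontinuity cutoff, the length of that RBC interval is an asymptotic lower bound for the same kernels. The bound is attained under a nondegeneracy condition, which we prove for the uniform kernel and for generic kernels. In this limit, the whole gain from repeated smoothing is the gain from a larger bandwidth.

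**Keywords:** Bootstrap; Prepivoting; Local polynomial estimation; Equivalent kernel; Regression discontinuity.

## 1 Introduction

At bandwidths chosen for point estimation, the bias of a local linear estimator has the same order as its standard error. The standard remedy is robust bias correction (RBC), which subtracts an estimate of the bias and widens the interval accordingly (Calonico et al., 2014, 2018). Cavaliere, Gonçalves, Nielsen and Zanelli (2025), henceforth CGNZ, obtain shorter intervals from the local linear (LL) bootstrap. They resample around the fitted curve and recalibrate the bootstrap p-value by prepivoting (Beran, 1987; Cavaliere et al., 2024). At a boundary they also multiply the bootstrap bias by a known factor. The reduction in length is 14–17%, and it is nearly the same at interior and boundary points.

The LL bootstrap applies the smoother twice: once to generate the bootstrap data and once to analyze them. A third pass needs no new bandwidth or kernel, and brings one more factor to choose. How short can a valid interval be after $k$ passes, and what does it look like?

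The answer depends on one constant. Let $\phi$ be the characteristic function of the kernel $K$, and set
$$
\mu:=\int t^2K(t)\,dt,\qquad a:=\inf_{\omega\in\mathbb R}\phi(\omega),\qquad \ell:=\sqrt{\frac{2\mu}{1-a}}. \tag{1.1}
$$
An average over $k$ passes spreads over a distance of order $\sqrt k\,h$, although it involves data as far away as $kh$. With optimally chosen factors, the relevant distance turns out to be $k\ell h$.

We make three contributions. First, for fixed $k$ we obtain the shortest valid interval from a quadratic program in the regressors. For the uniform kernel at an interior point, three passes give an interval 33% shorter than RBC and 22% shorter than that of CGNZ.

Second, we identify the possible limits, as $k\to\infty$, of the rescaled equivalent kernels. For the standard kernels, every limit is the equivalent kernel of an estimator with bandwidth $k\ell h$. Conversely, at interior points every symmetric such kernel is a limit. At a boundary, every such kernel with zero first moment is a limit, provided a nondegeneracy condition holds.

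Third, under the same conditions, the smallest variance constant is asymptotic to $9/(8k\ell)$ at interior points and to $9/(k\ell)$ at a boundary. The optimal interval merges with uniform-kernel RBC at bandwidth $k\ell h$.

The nondegeneracy condition is needed only for attainability at a boundary. We prove it for the uniform kernel, and for all but finitely many mixtures of the uniform kernel with any other kernel. We have not verified it for the other standard kernels individually.

Repeated smoothing has a long history. Two passes give twicing (Stuetzle and Mittal, 1979), and Kaiser and Hamming (1977) use polynomials in a filter to sharpen it. Boosting iterates the correction, reducing bias at the cost of variance (Bühlmann and Yu, 2003; Cornillon et al., 2008). The closest mathematical work concerns averaging on networks. Berthier et al. (2020) choose minimum-variance polynomials in a symmetric averaging matrix. Berthier and Li (2022) show that, on a lattice, a particular polynomial sequence spreads mass uniformly at linear speed. Our interior result is a relative of theirs, and of edge asymptotics for Christoffel functions (Lubinsky, 2008).

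Those results rely on self-adjointness. At a boundary the local linear smoother is not symmetric, translation invariant or positive, and we do not know its spectrum; see Luati and Proietti (2008) on the corresponding trend-filter matrices. Our main technical task is to obtain sharp results without that knowledge.

Section 2 defines the intervals and Section 3 states the results. Section 4 treats regression-discontinuity (RD) designs, Section 5 gives numerical values, and Section 6 concludes. Proofs are in the Appendix.

**Notation.** We write $\Phi$ for the standard normal cdf, $z:=\Phi^{-1}(1-\alpha/2)$, and $\mathcal X_n$ for the regressors. The set $\mathbb T$ is $\mathbb R$ at an interior point and $[0,\infty)$ at a boundary point. On $\mathbb T$, $\langle u,v\rangle:=\int uv$, without complex conjugation, and $\|\cdot\|$ is the $L^2$ norm. The transpose of an operator $S$ is $S^\top$.

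## 2 Prepivoting with Repeated Smoothing

Let $y_i=g(x_i)+\varepsilon_i$, where $\mathbb E[\varepsilon_i|x_i]=0$, $\mathbb V[\varepsilon_i|x_i]=\sigma^2(x_i)$, and $x_i$ has density $f$ on $[0,1]$. The evaluation point $x$ is either interior or the boundary point $0$.

Let $\hat g_n=\hat g_n^{(1)}$ be the local linear estimator with kernel $K$ and bandwidth $h$. Let $\hat g_n^{(j+1)}$ be the same estimator computed from the pairs $(x_i,\hat g_n^{(j)}(x_i))$. Given factors $Q=(Q_1,\dots,Q_{k-1})$, the *$k$-pass bootstrap* generates
$$
y_i^*=g^*(x_i)+\hat\varepsilon_ie_i^*,\qquad g^*:=\sum_{j=1}^{k-1}Q_j\,\hat g_n^{(j)},
$$
where $\hat\varepsilon_i:=y_i-\hat g_n(x_i)$ and the $e_i^*$ are independent standard normal variables. The last pass computes the local linear estimator $\hat g_n^*$ from these data.

The analogue of $T_n:=\sqrt{nh}(\hat g_n(x)-g(x))$ is $T_n^*:=\sqrt{nh}(\hat g_n^*(x)-g^*(x))$. Given the sample, it is normal with some variance $\hat v_{1n}^2$ and with mean
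$$
\hat B_n=\sqrt{nh}\sum_{j=1}^{k-1}Q_j\big(\hat g_n^{(j+1)}(x)-\hat g_n^{(j)}(x)\big).
$$
The $j$-th difference is the expected bias at level $j$ of a nested LL bootstrap. The scheme therefore attaches one factor to each level.

Write
$$
\hat\theta_n:=\hat g_n(x)-\frac{\hat B_n}{\sqrt{nh}}=:\frac1{nh}\sum_{i=1}^nW_{n,i}\,y_i,\qquad \hat v_n^2:=\frac1{nh}\sum_{i=1}^nW_{n,i}^2\hat\varepsilon_i^2 .
$$
The bootstrap p-value is $\Phi((T_n-\hat B_n)/\hat v_{1n})$. Following CGNZ, we prepivot it with the cdf $p\mapsto\Phi(\hat v_{1n}\Phi^{-1}(p)/\hat v_n)$. Inverting the resulting equal-tailed test gives
$$
CI_k(Q)=\big[\hat\theta_n\pm z\,(nh)^{-1/2}\hat v_n\big],
$$
which requires no resampling. The intervals of CGNZ correspond to $k=2$. They use $Q_1=1$ or, in the modified version, the $Q_1$ that equates the true and bootstrap bias constants.

## 3 Main Results

### 3.1 A fixed number of passes

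**Assumption 1** *(i) $(y_i,x_i)$ are i.i.d. and $\mathbb E[\varepsilon_i^4|x_i]$ is bounded; (ii) $f$ and $\sigma^2$ are continuous and positive at $x$; (iii) $g$ is twice continuously differentiable near $x$.*

**Assumption 2** *$K$ is a symmetric density that vanishes outside $[-1,1]$ and is positive and Lipschitz on $(-1,1)$.*

**Assumption 3** *$h\to0$, $nh\to\infty$ and $nh^5\to\kappa\in[0,\infty)$.*

In bandwidth units, the large-sample smoother is $Sy(s):=\int_{\mathbb T}w(s,t)y(t)\,dt$, where
$$
w(s,t):=K(t-s)\,(1,0)\,\Gamma(s)^{-1}\binom1{t-s},\qquad \Gamma(s):=\int_{\mathbb T}K(t-s)\binom1{t-s}(1,\,t-s)\,dt .
$$
It reproduces affine functions. The equivalent kernel $w_j$ of $\hat g_n^{(j)}(x)$ is given by $w_1:=w(0,\cdot)$ and $w_{j+1}:=S^\top w_j$. That of $\hat\theta_n$ is
$$
W_Q:=w_1-\sum_{j=1}^{k-1}Q_j(w_{j+1}-w_j).
$$
As $Q$ varies, $W_Q$ runs through the elements of $\mathcal W_k:=\operatorname{span}\{w_1,\dots,w_k\}$ that integrate to one.

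**Proposition 3.1** *Let Assumptions 1–3 hold, fix $k$, and let $Q_n$ be $\mathcal X_n$-measurable with $Q_n\to_pQ$. With $v^2:=\sigma^2(x)\|W_Q\|^2/f(x)$,*
$$
T_n-\hat B_n\xrightarrow{d}N\Big(\tfrac12\sqrt\kappa\,g''(x)\int t^2W_Q,\ v^2\Big),\qquad \hat v_n^2\to_pv^2 .
$$

When $\kappa g''(x)\ne0$, the interval thus has correct asymptotic coverage if and only if $\int t^2W_Q=0$. Otherwise it undercovers. The smallest variance constant of a valid interval is therefore
$$
V_k:=\min\Big\{\|W\|^2:\ W\in\mathcal W_k,\ \int W=1,\ \int t^2W=0\Big\}. \tag{3.1}
$$
We denote the minimizer by $W_k^\circ$, and set $V_k=\infty$ if the constraints cannot be met. Since $V_2$ is the constant of CGNZ, $V_k$ is finite for all $k\ge2$ whenever their interval is defined.

Let $\hat Q$ minimize $\sum_iW_{n,i}^2$ subject to $\sum_iW_{n,i}(x_i-x)^2=0$, and put $\widetilde{CI}_k:=CI_k(\hat Q)$. This quadratic program involves only $K$, $h$ and $\mathcal X_n$.

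**Theorem 3.1** *Let Assumptions 1–3 hold and fix $k$ with $V_k<\infty$. Then $\mathbb P(g(x)\in\widetilde{CI}_k)\to1-\alpha$, and $\sqrt{nh}$ times the length of $\widetilde{CI}_k$ converges in probability to $2z\sqrt{\sigma^2(x)V_k/f(x)}$.*

### 3.2 The reach of the $k$-pass bootstrap

Our lower bounds use a condition on $\phi(\omega):=\int K(t)e^{i\omega t}dt$.

**Assumption 4** *There is $\omega_*>0$ such that $\phi'<0$ on $(0,\omega_*)$ and $\phi(\omega_*)=a$.*

Attainability at a boundary uses a condition on the weight functions that smoothing leaves unchanged. Call $\eta>0$ *admissible* if $0$ is the only zero of $1-\phi$ in the strip $|\operatorname{Im}\omega|\le\eta$. All small $\eta$ are admissible.

**Assumption 5** *For some admissible $\eta$, every nonzero real $q$ with $e^{\eta t}q\in L^2[0,\infty)$ and $S^\top q=q$ satisfies $\int q\ne0$ and $\int tq\ne0$.*

**Proposition 3.2** *(i) The uniform, triangular, Epanechnikov, biweight and triweight kernels satisfy Assumption 4. (ii) The uniform kernel $K_U$ satisfies Assumption 5. (iii) If $K$ satisfies Assumption 2, then $(1-\theta)K+\theta K_U$ satisfies Assumption 5 for all but finitely many $\theta\in[0,1]$.*

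Define the rescaling $R_kW(s):=kW(ks)$. For $W\in\mathcal W_k$, the function $R_kW$ is supported in $[-1,1]$ and $\|R_kW\|^2=k\|W\|^2$. Let
$$
\mathcal U:=\begin{cases}\{u\in L^2[-\ell,\ell]:u\text{ is even}\}&\text{at an interior point},\\[2pt] \{u\in L^2[0,\ell]:\int s\,u(s)\,ds=0\}&\text{at a boundary point},\end{cases}
$$
with functions extended by zero.

**Theorem 3.2** *Let Assumption 2 hold.*

*(i) Under Assumption 4, at both interior and boundary points, every weak $L^2$ limit point of a sequence $R_kW_k$ with $W_k\in\mathcal W_k$ belongs to $\mathcal U$.*

*(ii) If $x$ is interior, or if Assumption 5 holds, then every $u\in\mathcal U$ is the strong $L^2$ limit of such a sequence.*

When both parts apply, $k$ passes can imitate a local polynomial estimator of any positive order, with any symmetric kernel, at bandwidth $k\ell h$. They cannot imitate a wider one.

**Remark 3.1** Assumption 5 excludes the following obstruction. Suppose $Sy=y$ for some $y\in L^2[0,\infty)$ with $\langle w_1,y\rangle\neq0$. Then $\langle W_Q,y\rangle=\langle w_1,y\rangle$ for every $Q$, and $V_k$ stays bounded away from zero. We know of no kernel that violates the assumption.

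### 3.3 Efficiency considerations

RBC with equal main and pilot bandwidths is centered at the local quadratic estimator. For the uniform kernel, its equivalent kernel $u_*$ and variance constant $\mathcal K_*:=\|u_*\|^2$ are
$$
\begin{aligned}
u_*(s)&=\tfrac38(3-5s^2)\ \text{ on }[-1,1], &\mathcal K_*&=9/8, &&\text{at an interior point},\\
u_*(s)&=9-36s+30s^2\ \text{ on }[0,1], &\mathcal K_*&=9, &&\text{at a boundary point}.
\end{aligned}
$$

**Theorem 3.3** *Let Assumption 2 hold.*

*(i) Under Assumption 4, $\liminf_{k\to\infty}k\ell V_k\ge\mathcal K_*$.*

*(ii) If $x$ is interior, or if Assumption 5 holds, $\limsup_{k\to\infty}k\ell V_k\le\mathcal K_*$.*

*(iii) Under the conditions of both parts,*
$$
k\ell V_k\to\mathcal K_*\qquad\text{and}\qquad R_kW_k^\circ\to\ell^{-1}u_*(\cdot/\ell)\ \text{ in }L^2 .
$$

Because the equivalent kernels converge, the intervals agree in position as well as in length. Consider the uniform-kernel RBC interval with main and pilot bandwidth $k\ell h$. Let $\Delta_{n,k}$ be the larger distance between its endpoints and the corresponding endpoints of $\widetilde{CI}_k$, divided by its length.

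**Corollary 3.1** *Let Assumptions 1–4 hold, and Assumption 5 if $x$ is a boundary point. For every $\epsilon>0$,*
$$
\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb P(\Delta_{n,k}>\epsilon)=0 .
$$

**Remark 3.2** Under these conditions, prepivoting beats RBC at the same nominal bandwidth by any prescribed factor. It also inherits the higher-order bias of the larger bandwidth. By Theorem 3.3(iii), $(k\ell)^{-3}\int t^3W_k^\circ\to1/20$ at a boundary and $(k\ell)^{-4}\int t^4W_k^\circ\to-3/35$ at an interior point. Thus $k$ is a smoothing parameter. Ranking such intervals calls for a criterion that accounts for bias, as in Armstrong and Kolesár (2020).

## 4 Sharp Regression-Discontinuity Designs

Let the target be the jump $g(c+)-g(c-)$ at an interior cutoff $c$. Suppose Assumptions 2–3 hold, and Assumption 1 holds on each side with one-sided limits $f_\pm$ and $\sigma_\pm^2$.

Apply the $k$-pass bootstrap on each side, with separate factors $\hat Q$. Subtract the two centers and add the two variance estimates. The centers are independent given $\mathcal X_n$. Hence, if the boundary constant $V_k$ is finite, the interval has asymptotic coverage $1-\alpha$ and length
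$$
2z\,(nh)^{-1/2}\sqrt{V_k\big(\sigma_+^2/f_++\sigma_-^2/f_-\big)}\,(1+o_p(1)).
$$
For all five standard kernels, $V_k\ge(9+o(1))/(k\ell)$. For the uniform kernel the bound is attained, and the interval merges, as in Corollary 3.1, with RBC at bandwidth $k\ell h\approx0.74\,kh$.

## 5 Numerical Comparison

Consider three passes of the uniform kernel at an interior point. A valid equivalent kernel has Fourier transform $\phi(2-\phi)-r\phi(1-\phi)^2$ for some $r\in\mathbb R$. For $j=2,\dots,6$, the integrals $(2\pi)^{-1}\int\phi^j$ equal $\frac12,\frac38,\frac13,\frac{115}{384},\frac{11}{40}$. The variance constant is therefore
$$
\tfrac56-\tfrac{61}{192}\,r+\tfrac{37}{480}\,r^2 .
$$
Its minimum is $V_3=9585/18944\approx0.506$, attained at $Q=(-157/148,\ 305/148)$. The constants of RBC and of CGNZ are $1.125$ and $0.833$. The conventional interval, which ignores the bias, has constant $0.5$. With three passes, validity thus costs 0.6% in length.

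Table 1 evaluates the large-$k$ formula $\mathcal K_*/(k\ell)$ at $k=2$. The values of $V_2$ are those reported by CGNZ, except for the uniform entry computed above.

**Table 1: The large-$k$ formula at $k=2$**

| Kernel | $a$ | $\ell$ | Interior $V_2$ | $9/(16\ell)$ | Boundary $V_2$ | $9/(2\ell)$ |
|---|---|---|---|---|---|---|
| Uniform | −0.217 | 0.740 | 0.83 | 0.76 | – | 6.08 |
| Triangular | 0 | 0.577 | 0.95 | 0.97 | 7.18 | 7.79 |
| Epanechnikov | −0.086 | 0.607 | 0.85 | 0.93 | 6.80 | 7.42 |
| Biweight | −0.041 | 0.524 | 1.01 | 1.07 | 7.67 | 8.59 |
| Triweight | −0.022 | 0.466 | 1.15 | 1.21 | 8.54 | 9.65 |

Theorem 3.3 makes no claim at $k=2$, yet the lengths it suggests are within 7% of the reported ones. Its boundary-to-interior ratio is 8 for every kernel, as it is for uniform-kernel RBC. This is consistent with the nearly equal percentage gains that CGNZ find at the two locations.

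## 6 Conclusion

The prepivoted LL bootstrap is the first member of a family of valid intervals indexed by the number of smoothing passes. Under our assumptions, the best $k$-pass interval is asymptotically the uniform-kernel RBC interval at bandwidth $k\ell h$. Two questions remain open here: whether Assumption 5 holds for every kernel, and how fast $k$ may grow with $n$.

# Appendix

## A Proof of the Main Results

Let $\Sigma:=[a,1]$ and parametrize
$$
\lambda=a+(1-a)\cos^2(\vartheta/2). \tag{A.1}
$$
Real $\vartheta$ correspond to $\Sigma$, and horizontal lines to ellipses around it. Since $\phi(\omega)=1-\mu\omega^2/2+O(\omega^4)$, the equation $\lambda=\phi(\omega)$ defines near $0$ a conformal map, real on the real axis,
$$
\vartheta(\omega)=\ell\omega+O(\omega^3).
$$
The space $\mathcal W_k$ consists of the functions $P(S^\top)w_1$ with $\deg P<k$. Constants $C$ do not depend on $k$. We use three classical results.

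*Bernstein's lemma* (Ransford, 1995, Section 5.5). If $\deg P\le k$, then $|P(\lambda)|\le e^{k|\operatorname{Im}\vartheta|}\max_\Sigma|P|$. In particular, a bound $M$ on any segment of length at least $1/2$ gives the bound $Me^{Ck\sqrt\delta}$ within distance $\delta$ of that segment, with $C$ absolute.

*The analytic Fredholm theorem* (Gohberg et al., 1990, Chapter XI). If an analytic family of Fredholm operators on a connected open set is invertible at one point, it is invertible outside a discrete set, and its inverse is meromorphic.

*Krein's theorem* (ibid., Chapter XII). If $\chi\in L^1(\mathbb R)$ and $1-\hat\chi$ has no real zeros, then $y\mapsto y-\int_0^\infty\chi(\cdot-t)y(t)dt$ is Fredholm on $L^2[0,\infty)$. Its index is minus the winding number of $1-\hat\chi$. Here and below, $\hat\chi(\omega):=\int\chi(t)e^{i\omega t}dt$.

### A.1 Proof of Proposition 3.1 and Theorem 3.1

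Let $t_i:=(x_i-x)/h$ and $\nu_n:=(nhf(x))^{-1}\sum_i\delta_{t_i}$. By Chebyshev's inequality, $\nu_n(J)\to_p|J|$ for each bounded interval $J\subset\mathbb T$. By monotonicity this is uniform over subintervals of a bounded set. Hence $\int\psi\,d\nu_n-\int\psi\to_p0$ uniformly over functions with uniformly bounded support and total variation.

The local linear fit at $x+sh$ integrates the data against $w_n(s,\cdot)\,d\nu_n$, where $w_n$ is $w$ with $\nu_n$ replacing Lebesgue measure in $\Gamma(s)$. It follows that $w_n\to_pw$ uniformly over $|s|\le k$ and all $t$. The functions $s\mapsto w_j(s)w(s,t)$ have bounded variation uniformly in $t$, so by induction the iterated weights also converge uniformly. Thus $W_{n,i}=0$ for $|t_i|>k$, and
$$
\max_i|f(x)W_{n,i}-W_Q(t_i)|\to_p0 .
$$
The weights reproduce affine functions exactly. A second-order Taylor expansion gives the stated limit of the conditional mean, and the conditional variance tends to $v^2$. Lyapunov's theorem gives normality. Finally, $\max_{|t_i|\le k}\mathbb E[(\hat\varepsilon_i-\varepsilon_i)^2|\mathcal X_n]=o_p(1)$. Together with the fourth-moment bound, this gives $\hat v_n^2\to_pv^2$.

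For Theorem 3.1, note that $w_j$ vanishes beyond $j$ and has a constant nonzero sign just to the left of $j$. This follows by induction, because $w(s,t)>0$ for $|t-s|<1$ once $s$ is close to $1$ or larger. So $w_1,\dots,w_k$ are linearly independent, and $\|W_Q\|^2$ is strictly convex in $Q$.

Also $\int t^2w_1\ne0$: it equals $\mu$ at an interior point, and is negative at a boundary by the Cauchy–Schwarz inequality. Since the constraint $\int t^2W_Q=0$ is feasible, its linear part is nonzero. The solution of (3.1) is therefore continuous in the coefficients of the program. The normalized sample coefficients converge, so $\hat Q$ converges to that solution. Proposition 3.1 then applies. ∎

### A.2 Proof of Proposition 3.2

**(i)** For the triangular kernel, $\phi(\omega)=\sin^2(\omega/2)/(\omega/2)^2$ and $\omega_*=2\pi$. For $K\propto(1-t^2)^\nu$, $\phi$ is an oscillating solution of the Bessel equation $\phi''+2(\nu+1)\phi'/\omega+\phi=0$. Hence $\phi^2+\phi'^2$ decreases on $(0,\infty)$, and the first positive critical point is the global minimum.

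**(ii)** For $s\ge1$, $w(s,\cdot)=1/2$ on $[s-1,s+1]$. For $s\le1$,
$$
w(s,t)=p_0(s)-p_1(s)t\ \text{ on }[0,1+s],\qquad p_0(s):=\frac{2(2-s)}{(1+s)^2},\quad p_1(s):=\frac{6(1-s)}{(1+s)^3}.
$$
Let $q=S^\top q$ be as in Assumption 5. Then $q$ is continuous and tends to zero. Put $M:=\frac12\max_{[1,\infty)}|q|$ and $\beta_j:=\int_0^1p_jq$. On $[0,1]$,
$$
q(t)=\beta_0-\beta_1t+\tfrac12\int_1^{1+t}q,
$$
and the last term is at most $Mt$ in modulus.

Integrate this identity against $p_1$, using $\int_0^1p_1=3/2$ and $m_1:=\int_0^1tp_1=9/2-6\log2$. This gives $|(1+m_1)\beta_1-\frac32\beta_0|\le m_1M$. Therefore
$$
|q(t)-\beta_0(1-d_0t)|\le d_1Mt\quad\text{on }[0,1], \tag{A.2}
$$
where $d_0:=3/(2+2m_1)=1.118\ldots$ and $d_1:=1+m_1/(1+m_1)=1.254\ldots$

We claim that $M\le|\beta_0|$. Suppose instead that $|\beta_0|<M$. For $t\ge2$, $q(t)$ is the average of $q$ over $[t-1,t+1]$. The largest maximizer of $|q|$ on $[1,\infty)$ is therefore $1+\tau$ for some $\tau\in[0,1)$. There,
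$$
q(1+\tau)=\int_\tau^1w(s,1+\tau)q(s)\,ds+\tfrac12\int_1^{2+\tau}q,
$$
which implies
$$
M\le\frac1{1-\tau}\int_\tau^1|w(s,1+\tau)q(s)|\,ds. \tag{A.3}
$$
By (A.2), $|q|\le1.07M$ on $[0,\frac12]$ and $|q|\le1.38M$ on $[0,1]$. For $\tau\le s\le1$,
$$
-\frac{2-4s}{(1+s)^2}=w(s,1+s)\le w(s,1+\tau)\le w(s,1)\le0.54,
$$
since $w(s,1)$ is largest at $s=5-3\sqrt2$. The integrand in (A.3) is thus at most $MG(s)$, where
$$
G(s):=\max\{3/4,\ 1.07(2-4s)/(1+s)^2\}.
$$
This function is convex and nonincreasing, with $G(0)=2.14$ and $G=3/4$ on $[\frac14,1]$. Its average over $[\tau,1]$ is at most $\int_0^1G\le3/4+1.39/8<1$. This contradicts (A.3) and proves the claim.

Since $q\neq0$, the claim and (A.2) give $\beta_0\ne0$. Normalize $\beta_0=1$. Then $q(t)\ge1-2.38\,t$ on $[0,1]$.

Direct calculation gives
$$
(S-I)t^2=\tfrac13-\tfrac16(1-t)_+(3-t),\qquad (S-I)t^3=t-\tfrac1{10}(1-t)_+(2+9t-3t^2).
$$
Both functions are annihilated by $q$, so
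$$
\int q=\tfrac12\int_0^1(1-t)(3-t)\,q,\qquad \int tq=\tfrac1{10}\int_0^1(1-t)(2+9t-3t^2)\,q .
$$
The two weights are nonnegative, with barycenters $5/16$ and $56/135$. Both barycenters are below $1/2.38$, so both integrals are positive.

**(iii)** Let $\phi_\theta$ and $S_\theta$ correspond to the mixture. One $\eta$ is admissible for all $\theta\in[0,1]$. Indeed, $(1-\phi_\theta(\omega))/\omega^2$ is uniformly bounded away from zero near the origin, $1-\phi_\theta$ is so on the rest of the real line, and $\phi_\theta$ is uniformly Lipschitz on strips.

Let $X:=\{y:e^{\eta t}y\in L^2[0,\infty)\}$. For $j=0,1$, define $A_\theta:X\to X\times\mathbb C$ by $A_\theta q:=((I-S_\theta^\top)q,\int t^jq)$. These operators are Fredholm, by the proof of Lemma B.2, and real-analytic in $\theta$ on a neighborhood of $[0,1]$. The product $A_\theta^*A_\theta$ with the Hilbert adjoint is invertible exactly when $A_\theta$ is injective. By (ii) this holds at $\theta=1$. The analytic Fredholm theorem leaves finitely many exceptions in $[0,1]$. ∎

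### A.3 Proof of Theorem 3.2(i)

Work along a subsequence on which $R_kW_k\to u$ weakly, and write $W_k=P_k(S^\top)w_1$. Weakly convergent sequences are bounded, so $\int|W_k|\le C_0$ and $\|W_k\|\le C_0$ for some $C_0$. Each $W_k$ is even at an interior point, and $\int tW_k=0$ at a boundary. It remains to show that $u=0$ on $(\ell,\infty)$.

Let $e_\omega(t):=e^{-i\omega t}$ and $G_k(\omega):=\langle W_k,e_\omega\rangle$. Then
$$
|G_k(\omega)|\le C_0e^{k|\operatorname{Im}\omega|}. \tag{A.4}
$$

*Step 1: an eigenfunction identity.* Let $\mathbb D$ be a small upper half-disc centered at $0$. Let $\Omega$ be the connected component of $\{\operatorname{Im}\omega>0,\ \phi(\omega)\notin\Sigma\}$ that contains $\mathbb D$. By Assumption 4, $\Omega$ contains a thin strip above each compact subinterval of $(0,\omega_*)$.

With $\lambda=\phi(\omega)$, the function $\lambda e_\omega-Se_\omega$ is supported in $[0,1]$, and is zero in the interior case. Let $r_\omega\in L^2$ be its image under the $L^2$ resolvent $(\lambda-S)^{-1}$. By Lemma B.1, $r_\omega$ is meromorphic on $\Omega$. Since $S(e_\omega-r_\omega)=\lambda(e_\omega-r_\omega)$,
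$$
G_k(\omega)=P_k(\phi(\omega))\,\gamma(\omega)+\langle W_k,r_\omega\rangle,\qquad \gamma(\omega):=\langle w_1,e_\omega-r_\omega\rangle. \tag{A.5}
$$

*Step 2: a growth bound.* We show that, for all but countably many $\omega\in\mathbb D$,
$$
\limsup_kk^{-1}\log|G_k(\omega)|\le\operatorname{Im}\vartheta(\omega). \tag{A.6}
$$
If $\gamma\equiv0$, this is immediate from (A.5).

Otherwise $\gamma$ has countably many zeros. Fix a small $\epsilon>0$. The inverse of $\phi|_{(0,\omega_*)}$ extends analytically to a neighborhood of $[a+\epsilon,1-\epsilon]$ and has negative derivative on that interval. For small $v\in(0,\epsilon)$, it therefore maps the segment $E:=[a+\epsilon,1-\epsilon]-iv$ into $\Omega\cap\{\operatorname{Im}\omega<\epsilon\}$.

Choose $v$ so that $E$ avoids the spectrum of $S$ and its image avoids the zeros of $\gamma$. Then (A.4) and (A.5) give $\max_E|P_k|\le C_\epsilon e^{\epsilon k}$. Every point of $\Sigma$ lies within $2\epsilon$ of $E$, so Bernstein's lemma gives
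$$
\limsup_kk^{-1}\log\max_\Sigma|P_k|\le\epsilon+C\sqrt\epsilon .
$$
Let $\epsilon\to0$. A second use of Bernstein's lemma, now in (A.5), gives (A.6).

*Step 3: localization.* Consider $H_k(\omega):=G_k(\omega)e^{ik\vartheta(\omega)}/C_0$ on a smaller closed half-disc. On the diameter, $|H_k|\le1$. On the arc, $k^{-1}\log^+|H_k|$ is bounded by (A.4) and tends to zero almost everywhere by (A.6).

Fix $\zeta>0$. Harmonic measure seen from $i\zeta/k$ has density at most $C\zeta/k$ on the arc for large $k$. By subharmonicity and dominated convergence,
$$
\log|H_k(i\zeta/k)|\le C\zeta\int_{\rm arc}k^{-1}\log^+|H_k|\longrightarrow0 .
$$
Now $G_k(i\zeta/k)\to\int u(s)e^{\zeta s}ds$ and $k\vartheta(i\zeta/k)\to i\ell\zeta$. Hence
$$
\Big|\int u(s)e^{\zeta s}ds\Big|\le C_0e^{\ell\zeta}\qquad\text{for all }\zeta>0 .
$$
It follows that $\zeta\mapsto\int_{s>\ell}u(s)e^{\zeta(s-\ell)}ds$ is bounded on the positive axis. This function is entire of exponential type and bounded on the closed left half-plane. The Phragmén–Lindelöf principle bounds it in the two remaining quadrants, so it is constant. It tends to zero as $\zeta\to-\infty$, so it vanishes. Thus $u=0$ on $(\ell,\infty)$. ∎

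### A.4 Proof of Theorem 3.2(ii)

By a diagonal argument, the strong limits form a closed subspace. It suffices to treat smooth $u\in\mathcal U$ with compact support in $(-\ell,\ell)$ at an interior point, or in $(0,\ell)$ at a boundary.

Let $\psi$ be smooth, even and supported in $[-1+2\epsilon,1-2\epsilon]$ for some $\epsilon>0$. With $m:=\lfloor\epsilon k\rfloor$, define through (A.1) the polynomial
$$
P_k(\lambda):=D(\lambda)\cos^{2m}(\vartheta/2)\sum_{j\in\mathbb Z}\psi(j/k)e^{ij\vartheta},
$$
where $D$ is a fixed real polynomial with $D(1)=1$. Its degree is below $k$ for large $k$.

Put $\vartheta=\zeta/k$, with $\operatorname{Im}\zeta\in\{0,1\}$ and $|\operatorname{Re}\zeta|\le\pi k$. Riemann approximation and four summations by parts give
$$
k^{-1}P_k\to\hat\psi(\zeta)\ \text{ locally uniformly},\qquad |k^{-1}P_k|\le C(1+|\zeta|)^{-4}. \tag{A.7}
$$
For $0\le\operatorname{Im}\vartheta\le\delta$ and $\rho\le|\operatorname{Re}\vartheta|\le\pi$, we also have
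$$
|P_k|\le Ck\,e^{k\delta}\Big(\frac{\cosh\delta+\cos\rho}{2}\Big)^m. \tag{A.8}
$$
Given $\epsilon$ and $\rho>0$, this bound is exponentially small in $k$ once $\delta$ is small.

**Interior point.** Take $D=1$, $\psi(v)=\ell u(\ell v)$ and $W_k=k^{-1}P_k(S^\top)w_1$. The Fourier transform of $R_kW_k$ at $\xi$ is $k^{-1}P_k(\phi(\xi/k))\,\phi(\xi/k)$. By (A.7), it converges to $\hat\psi(\ell\xi)=\hat u(\xi)$, and it has a square-integrable majorant on $|\xi|\le\rho k$ for small $\rho$. On the complement its $L^2$ norm tends to zero, by (A.8) with $\delta=0$ and because $\phi\in L^2$. Plancherel's theorem gives $R_kW_k\to u$.

**Boundary point.** Let $F(\lambda):=(\lambda-S^\top)^{-1}w_1$.

*Step 1: a contour integral.* Choose $\rho$ so small that Lemma B.2 applies for $|\vartheta|\le2\rho$. Choose $\delta<\rho$ so that (A.8) is exponentially small and the ellipse $\operatorname{Im}\vartheta=\delta$ avoids the spectrum. By Lemma B.1, $F$ has finitely many poles outside this ellipse. Choose $D$ to cancel them. Cauchy's formula then gives
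$$
W_k:=P_k(S^\top)w_1=\frac{1-a}{4\pi i}\int_{-\pi+i\delta}^{\pi+i\delta}P_k\,F\,\sin\vartheta\,d\vartheta .
$$
The part with $|\operatorname{Re}\vartheta|\ge\rho$ is exponentially small in $L^2$.

On the remaining part, substitute (B.1). Its right-hand side is analytic with values in $L^2$ for $\operatorname{Im}\vartheta>0$. We may therefore move the contour down to $\Lambda_k:=[-\rho,\rho]+i/k$. On the two vertical connecting segments that right-hand side has norm $O(\sqrt k)$, so their contributions are exponentially small by (A.8).

*Step 2: the three terms of (B.1).* By (A.7), the term $L(\omega)$ contributes $O(k^{-1})$ in $L^2$.

The term in $q$ contributes a multiple $c_kq$. If $c(\omega)$ were $1$, we could extend $\Lambda_k$ to a full period, with exponentially small error, and the coefficient would be $P_k(1)$. The correction is $O(1)$, because $(c(\omega)-1)\sin\vartheta/(\lambda-1)$ is bounded and $\int_{\Lambda_k}|P_k|\,|d\vartheta|=O(1)$. Hence
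$$
c_k=\sum_j\psi(j/k)+O(1)=k\int\psi+O(1).
$$

Let $U_k$ be the contribution of $b(\omega)e^{i\omega t}$. On $\Lambda_k$, $k\operatorname{Im}\omega$ is bounded below by a positive constant. Put $\vartheta=\zeta/k$. Then (A.7) and dominated convergence give, in $L^2[0,\infty)$,
$$
R_kU_k(s)\to\frac{(1-a)b(0)}{4\pi i}\int_{\mathbb R+i}\zeta\hat\psi(\zeta)e^{i\zeta s/\ell}d\zeta=\frac{2t_0}{\ell^2}\,\psi'(s/\ell).
$$
The equality uses Fourier inversion, $b(0)=-2t_0/\mu$ and (1.1). In summary, $\|W_k-c_kq-U_k\|=O(k^{-1})$.

*Step 3: removing the mass held near the boundary.* Take $\psi(v):=\int_{\ell|v|}^\infty u$. Then $\psi'(s/\ell)=-\ell u(s)$ for $s>0$, and $\int\psi=2\ell^{-1}\int su=0$. So $c_k=O(1)$.

Repeat the construction with some $\psi^0$ of integral one. This gives $W_k^0\in\mathcal W_k$ with $c_k^0=k+O(1)$ and $\|U_k^0\|=O(k^{-1/2})$. In $W_k-(c_k/c_k^0)W_k^0$ the multiples of $q$ cancel, and what remains differs from $U_k$ by $O(k^{-1})$ in $L^2$. Since $R_k$ multiplies norms by $\sqrt k$,
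$$
R_k\big(W_k-(c_k/c_k^0)W_k^0\big)\to-\frac{2t_0}{\ell}\,u .
$$
By Assumption 5, $t_0\ne0$, and the result follows. ∎

### A.5 Proof of Theorem 3.3 and Corollary 3.1

The constraints in (3.1) are invariant under $R_k$. They also pass to weak limits, because all supports lie in $[-1,1]$. Among the $u\in\mathcal U$ with $\int u=1$ and $\int s^2u=0$, the unique element of least norm is $u_\ell:=\ell^{-1}u_*(\cdot/\ell)$. Indeed, $u-u_\ell$ is orthogonal to all quadratics, and hence to $u_\ell$. Its squared norm is $\mathcal K_*/\ell$.

(i) Along any subsequence on which $kV_k$ has a finite limit, $R_kW_k^\circ$ has a weak limit point. By Theorem 3.2(i) and weak lower semicontinuity of the norm, that finite limit is at least $\mathcal K_*/\ell$.

(ii) Choose $u_1,u_2\in\mathcal U$ whose moments $(\int u,\int s^2u)$ are $(1,0)$ and $(0,1)$. By Theorem 3.2(ii), approximate $u_\ell$, $u_1$ and $u_2$ strongly from $R_k\mathcal W_k$. Adding vanishing multiples of the last two approximants to the first makes both constraints exact. Hence $\limsup kV_k\le\mathcal K_*/\ell$.

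(iii) By uniqueness, every weak limit point of $R_kW_k^\circ$ equals $u_\ell$. The norms converge, so the convergence is strong.

For the corollary, the RBC interval has equivalent kernel $R_k^{-1}u_\ell$. The argument of Section A.1 applies to the difference of the two sets of weights. Thus the difference of the centers, divided by the RBC standard error, converges as $n\to\infty$ to a centered normal law with variance $\|R_kW_k^\circ-u_\ell\|^2/\|u_\ell\|^2$. The ratio of the lengths converges in probability to $\|R_kW_k^\circ\|/\|u_\ell\|$. By (iii), these two quantities tend to $0$ and $1$. ∎

## B Auxiliary Results

**Lemma B.1** *Under Assumption 2, the $L^2$ resolvents of $S$ and $S^\top$ are meromorphic on $\mathbb C\setminus\Sigma$. They have finitely many poles outside any neighborhood of $\Sigma$.*

*Proof.* Let $S_0y(s):=\int_{\mathbb T}K(t-s)y(t)dt$. By Plancherel's theorem, $S_0$ is self-adjoint with spectrum in $\Sigma$. At an interior point $S=S_0$. At a boundary, $S-S_0$ has a bounded kernel supported in $[0,1]\times[0,2]$, so it is compact. Apply the analytic Fredholm theorem, noting that $\lambda-S$ is invertible for large $|\lambda|$. ∎

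**Lemma B.2** *Let $x$ be a boundary point and let Assumptions 2 and 5 hold. There is $q\in L^2$ with $S^\top q=q$, $\int q=1$ and $t_0:=\int tq\ne0$. Moreover, there are scalar functions $b,c$ and an $L^2$-valued function $L$, all analytic near $\omega=0$, with $b(0)=-2t_0/\mu$ and $c(0)=1$, such that*
$$
(\lambda-S^\top)^{-1}w_1=b(\omega)e^{i\omega t}+\frac{c(\omega)}{\lambda-1}\,q+L(\omega) \tag{B.1}
$$
*whenever $\omega$ is small, $\operatorname{Im}\omega>0$, and $\lambda=\phi(\omega)$ is in the resolvent set.*

*Proof.* Let $X:=\{y:e^{\eta t}y\in L^2\}$, whose dual is $X':=\{y:e^{-\eta t}y\in L^2\}$.

In the strip $|\operatorname{Im}\omega|\le\eta$, the even function $1-\phi$ has only its double zero at the origin, and it tends to $1$ at infinity. By the argument principle, its winding numbers along the two edges are $1$ and $-1$. Conjugating by $e^{\eta t}$ and applying Krein's theorem shows that $I-S_0$ is Fredholm on $X$, with index $1$ or $-1$.

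Since $S_0$ is symmetric, this index equals $\dim\ker_X(I-S_0)-\dim\ker_{X'}(I-S_0)$. That difference is nonpositive, because $X\subset X'$. So the index is $-1$. The perturbation $S-S_0$ is compact on these spaces, so $I-S^\top$ is also Fredholm on $X$, and
$$
\dim\ker_X(I-S^\top)=\dim\ker_{X'}(I-S)-1 .
$$
The kernel on the right contains $1$ and $t$, so the kernel on the left is nontrivial. By Assumption 5, the functional $q\mapsto\int q$ is injective on the latter, which is therefore one-dimensional. This gives $q$, and shows that $\ker_{X'}(I-S)=\operatorname{span}\{1,t\}$. Consequently, $I-S^\top$ maps $X_0:=\{y\in X:\int y=0\}$ bijectively onto $\{y\in X:\int y=\int ty=0\}$.

The function $\chi_\omega:=(\phi(\omega)-S^\top)e^{i\omega t}$ is supported in $[0,2]$ and is entire in $\omega$. For $\operatorname{Im}\omega>0$,
$$
\langle\chi_\omega,1\rangle=\frac{i(\phi(\omega)-1)}{\omega},\qquad \langle\chi_\omega,t\rangle=\frac{1-\phi(\omega)}{\omega^2}.
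$$
Thus the moments $(\int y,\int ty)$ equal $(0,\mu/2)$ for $\chi_0$ and $(1,t_0)$ for $q$. These two vectors are linearly independent. The analytic family
$$
\mathbb C^2\times X_0\to X,\qquad (b,c,L)\mapsto b\chi_\omega+cq+(\phi(\omega)-S^\top)L
$$
is therefore invertible at $\omega=0$, and hence nearby.

Let $(b(\omega),c(\omega),L(\omega))$ be the preimage of $w_1$. Since $w_1$ has moments $(1,0)$, we obtain $c(0)=1$ and $b(0)=-2t_0/\mu$. For $\operatorname{Im}\omega>0$, the right-hand side of (B.1) lies in $L^2$, and $\lambda-S^\top$ maps it to $w_1$. ∎
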